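# Dual representation of φ-divergences between matrix-valued measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual representation of φ-divergences can fail for measures with values in the positive $d\times d$ matrices, when the divergence is defined through measurements. For every convex $\varphi:(0,\infty)\to[0,\infty)$ with $\varphi(1)=0$, we prove that it holds exactly if the test functions take values in the Hermitian matrices of order $d(d+1)/2$. For $d\ge2$, no smaller order works for all $\varphi$. With test functions of order $d$, it holds up to an absolute constant factor, independent of $\varphi$, of $d$ and of the measures. The case $d=1$ is the formula of Keziou.

**Résumé**

**Représentation duale des φ-divergences entre mesures matricielles.** Pour des mesures à valeurs dans les matrices positives d'ordre $d$, la représentation duale des φ-divergences mesurées est exacte avec des fonctions test d'ordre $d(d+1)/2$. Elle est vraie à une constante absolue près avec des fonctions test d'ordre $d$.

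## Version française abrégée

Soit $\varphi:(0,\infty)\to[0,\infty)$ convexe, avec $\varphi(1)=0$. Soient $Q$ et $P$ deux mesures à valeurs dans les matrices positives d'ordre $d$, de trace totale égale à $1$. Notons $D_\varphi(Q,P)$ leur divergence mesurée (2), et $S_k(Q,P)$ l'expression duale (3), calculée avec des fonctions test d'ordre $k$. Nous montrons que
$$D_\varphi(Q,P)=S_{d(d+1)/2}(Q,P),\qquad c\,D_\varphi(Q,P)\le S_d(Q,P)\le D_\varphi(Q,P),$$
où $c>0$ est une constante absolue. Pour $d\ge2$, aucun ordre inférieur à $d(d+1)/2$ ne donne l'égalité pour toute fonction $\varphi$.

## 1. Introduction and notations

Let $(\mathcal X,\mathcal B)$ be a measurable space. Throughout, $\varphi:(0,\infty)\to[0,\infty)$ is convex and $\varphi(1)=0$. No smoothness or strict convexity is assumed. Put $\varphi^*(x):=\sup_{t>0}\{xt-\varphi(t)\}$ and $J:=\{\varphi^*<\infty\}$. The set $J$ is an interval containing $0$, and $\varphi^*(0)=0$. For $q,p>0$,
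$$p\,\varphi(q/p)=\sup_{x\in J}\{xq-\varphi^*(x)p\},\tag{1}$$
and we use (1) as the definition of the left side when $q$ or $p$ vanishes.

A *probability measure (p.m.) of order $d$* is a countably additive map $Q$ from $\mathcal B$ to the positive semidefinite complex $d\times d$ matrices, with $\operatorname{tr}Q(\mathcal X)=1$. On a one-point space, it is a density matrix. A *measurement* is a finite family $(E_j)$ of measurable functions on $\mathcal X$, with positive semidefinite values and sum $I$. Write $Q(E):=\int\operatorname{tr}(E\,dQ)$. The (measured) φ-divergence between two p.m.'s of order $d$ is
$$D_\varphi(Q,P):=\sup_{(E_j)}\sum_jP(E_j)\,\varphi\!\left(\frac{Q(E_j)}{P(E_j)}\right).\tag{2}$$
For $d=1$ and $Q\ll P$, it equals $\int\varphi(dQ/dP)\,dP$ (see [12]).

For $k\ge d$, let $\mathcal F_k$ be the class of simple functions on $\mathcal X$ whose values are Hermitian $k\times k$ matrices with spectrum in $J$. Border $Q$ and $P$ with zeros to order $k$, and define
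$$S_k(Q,P):=\sup_{f\in\mathcal F_k}\left\{\int\operatorname{tr}(f\,dQ)-\int\operatorname{tr}\big(\varphi^*(f)\,dP\big)\right\}.\tag{3}$$

The dual representation of Keziou ([10], Theorem 2.1) is the identity $D_\varphi=S_1$ for $d=1$. It was stated for $\varphi$ strictly convex and $\mathcal C^2$, and these hypotheses were relaxed in [2] and [12].

For density matrices of order $d\ge2$, the quantity $S_d$ is the supremum (2) restricted to projective measurements (Hiai [6], Theorem 5.7; see [5], Proposition 1). The identity $D_\varphi=S_d$ is known for special $\varphi$. Matsumoto [14] proved it when $\varphi^*$ is operator convex, and Berta, Fawzi and Tomamichel [1] for the Kullback–Leibler and Rényi divergences. Fang, Fawzi and Fawzi ([5], Theorem 2) proved it when $J$ has an operator concave parametrization $\psi$ with $\varphi^*\circ\psi$ operator convex. Their criterion covers Shor's conjecture (Jo [9]). Hiai and Mosonyi [7] asked whether the identity holds for every operator convex $\varphi$, and Wang, Wang, Hou and Chen [16] gave a counterexample.

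For general $\varphi$, two questions remain: which order $k$ makes (3) exact, and how much is lost at $k=d$?

On the first, the Carathéodory argument of Davies [3] gives $k=d^2$; see Yamagata [17] for general Bayes problems. The count drops to $d(d+1)/2$ when the matrices are real (cf. [15], [17]). For $d\ge3$, however, two Hermitian matrices are in general not real in a common orthonormal basis.

On the second, Kotowski and Oszmaniec [11] simulate any measurement by projective ones with a constant success probability, using an auxiliary qubit. This bounds $D_\varphi$ by a constant multiple of $S_{2d}$. Without an auxiliary system their simulation adds depolarizing noise, which can reduce a φ-divergence by an arbitrarily large factor.

In this Note we show that the optimal order valid for all $\varphi$ is $d(d+1)/2$, and that order $d$ loses at most an absolute constant factor.

## 2. Results

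Put $N:=d(d+1)/2$. We write $\preceq$ for the semidefinite order, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

For positive semidefinite matrices $Q,P$ of any trace, define $D_\varphi(Q,P)$ and $S_k(Q,P)$ by (2) and (3) on a one-point space. Set $G(x):=xQ-\varphi^*(x)P$. For a nonempty finite set $\Lambda\subset J$, put
$$D_\Lambda:=\max\Big\{\sum_{x\in\Lambda}\operatorname{tr}E_xG(x):\ E_x\succeq0,\ \sum_{x\in\Lambda}E_x=I\Big\}.$$

**Proposition 2.1.** *(a) For positive semidefinite matrices, $D_\varphi(Q,P)=\sup_\Lambda D_\Lambda$ and*
$$S_k(Q,P)=\sup\Big\{\sum_{i=1}^kv_i^*G(x_i)v_i:\ x_i\in J,\ v_i\in\mathbb C^d,\ \sum_{i=1}^kv_iv_i^*=I\Big\}\le D_\varphi(Q,P).\tag{4}$$

*(b) For p.m.'s of order $d$, $D_\varphi(Q,P)$ is the supremum of $\sum_BD_\varphi(Q(B),P(B))$ over the finite measurable partitions of $\mathcal X$ into sets $B$. The same holds for $S_k$.*

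*Proof.* (a) The first identity follows from (1), after merging outcomes with the same $x$. For (4), write $f=U\operatorname{diag}(x_i)U^*$ with $U$ unitary, and let $v_i$ consist of the first $d$ coordinates of the $i$th column of $U$. The objective in (3) is then the sum in (4). Every family with $\sum v_iv_i^*=I$ arises in this way, since a $d\times k$ matrix with orthonormal rows extends to a unitary matrix.

(b) Every measurement is a uniform limit of simple ones. By (1), simple measurements therefore suffice in (2). Once the partition is fixed, both optimizations separate over its cells. ∎

The last assertion of the next proposition is the optimality condition of Holevo [8]. We prove it by the usual logarithmic barrier, whose minimizers we also need.

**Proposition 2.2.** *For each $\mu>0$ there is a Hermitian $Y_\mu$, with $Y_\mu\succ G(x)$ for all $x\in\Lambda$, such that $E_x^\mu:=\mu\,(Y_\mu-G(x))^{-1}$ satisfies*
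$$\sum_{x\in\Lambda}E_x^\mu=I,\qquad\sum_{x\in\Lambda}\operatorname{tr}E_x^\mu G(x)\ge D_\Lambda-\mu d|\Lambda|.\tag{5}$$
*There is also a Hermitian $Y$ with $\operatorname{tr}Y=D_\Lambda$ and $Y\succeq G(x)$ for all $x\in\Lambda$. Every optimal $(E_x)$ satisfies $(Y-G(x))E_x=0$.*

*Proof.* The function $\operatorname{tr}Y-\mu\sum_x\log\det(Y-G(x))$, defined where all $Y-G(x)\succ0$, tends to $+\infty$ at the boundary of this domain and at infinity. Stationarity at a minimizer $Y_\mu$ gives $\sum_xE_x^\mu=I$. The value of this measurement is $\operatorname{tr}Y_\mu-\mu d|\Lambda|$. Since $Y_\mu\succeq G(x)$ implies $\operatorname{tr}Y_\mu\ge D_\Lambda$, we obtain (5), and also $\operatorname{tr}Y_\mu\to D_\Lambda$ as $\mu\to0$.

The matrices $Y_\mu$ are thus bounded as $\mu\to0$; let $Y$ be a limit point. For optimal $(E_x)$, the nonnegative numbers $\operatorname{tr}E_x(Y-G(x))$ have sum zero. ∎

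We can now state the extension of the dual representation.

**Theorem 2.1.** *Let $\varphi:(0,\infty)\to[0,\infty)$ be convex with $\varphi(1)=0$. For all p.m.'s $Q,P$ of order $d$, and with $N=d(d+1)/2$,*
$$D_\varphi(Q,P)=\sup_{f\in\mathcal F_N}\left\{\int\operatorname{tr}(f\,dQ)-\int\operatorname{tr}\big(\varphi^*(f)\,dP\big)\right\}.\tag{6}$$
*For positive definite density matrices, the supremum is attained.*

**Theorem 2.2.** *For each $d\ge2$, there are a $\mathcal C^\infty$ function $\varphi$ with $\varphi''>0$ and positive definite density matrices $Q,P$ of order $d$ such that $S_{N-1}(Q,P)<D_\varphi(Q,P)$. If p.m.'s on a two-point space are allowed, one such $\varphi$ serves for all $d\ge2$.*

**Theorem 2.3.** *There is an absolute constant $c>0$ such that, for every convex $\varphi:(0,\infty)\to[0,\infty)$ with $\varphi(1)=0$, every $d$, and all p.m.'s $Q,P$ of order $d$,*
$$c\,D_\varphi(Q,P)\le S_d(Q,P)\le D_\varphi(Q,P).\tag{7}$$

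**Remark 1.** For $d=1$ we have $N=1$, and (6) is the representation of [10]. The uniqueness of the maximizer proved there has no analogue for $N>d$, because the objective is invariant under unitary changes of the added coordinates.

**Remark 2.** Consider a decision problem with two hypotheses, a fixed prior and a bounded loss. The decrease of the Bayes risk due to an observation is a φ-divergence (see [12], [14]). Thus, for two positive definite density matrices, some optimal measurement has at most $d(d+1)/2$ outcomes, all of rank one. Moreover, some projective measurement achieves at least the fraction $c$ of the optimal decrease.

**Remark 3.** The constant $c$ given by our proof is extremely small. We do not determine its best value.

### 2.1. The exact representation: proof of Theorem 2.1

By Proposition 2.1, it suffices to prove $D_\Lambda\le S_N(Q,P)$ for matrices $Q,P$ and finite $\Lambda$. We show that $D_\Lambda$ is attained by a sum as in (4), with $k=N$ and $x_i\in\Lambda$. The set of such families $(x_i,v_i)$ is compact, and $D_\Lambda$ is continuous in $P$. We may therefore assume $P\succ0$.

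Fix $\mu>0$. Choose a Hermitian $Y'$ close to $Y_\mu$ such that, for each $x\in\Lambda$, we have $Y'\succ G(x)$ and the polynomial $w\mapsto\det M(x,w)$ has simple roots, where
$$M(x,w):=Y'-xQ+wP.$$
This is possible because each of these finitely many simplicity conditions holds on a dense open set.

Let $w_{x,1},\dots,w_{x,d}$ be the roots, which are real. Let $u_{x,j}$ span $\ker M(x,w_{x,j})$, with $u_{x,j}^*Pu_{x,j}=1$. Simultaneous diagonalization of $Y'-xQ$ and $P$ gives
$$E_x':=\mu\,(Y'-G(x))^{-1}=\sum_{j=1}^d\frac{\mu}{\varphi^*(x)-w_{x,j}}\,u_{x,j}u_{x,j}^*,\tag{8}$$
and the coefficients are positive.

At a simple root, the adjugate matrix $\operatorname{adj}M(x,w_{x,j})$ is a nonzero real multiple of $u_{x,j}u_{x,j}^*$. Now $\operatorname{adj}M(x,w)$ is a polynomial of degree at most $d-1$ in two variables, with Hermitian coefficients. It has at most $N$ coefficients. Hence *all the matrices $u_{x,j}u_{x,j}^*$ lie in one real vector space of dimension at most $N$*.

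Consider the linear program
$$\text{maximize }\sum_{x,j}c_{x,j}\,u_{x,j}^*G(x)u_{x,j}\quad\text{subject to}\quad c_{x,j}\ge0,\quad\sum_{x,j}c_{x,j}\,u_{x,j}u_{x,j}^*=\sum_xE_x'.$$
Its feasible set is compact and contains the coefficients of (8). The equality constraints have rank at most $N$, so an optimal vertex has at most $N$ nonzero coordinates. We obtain $x_1,\dots,x_N\in\Lambda$ and vectors $v_1,\dots,v_N$, some possibly zero, with
$$\sum_iv_iv_i^*=\sum_xE_x',\qquad\sum_iv_i^*G(x_i)v_i\ge\sum_x\operatorname{tr}E_x'G(x).$$
Let $Y'\to Y_\mu$ and then $\mu\to0$, along subsequences. By (5), the limiting family has $\sum v_iv_i^*=I$ and value at least $D_\Lambda$. This proves (6).

Suppose finally that $Q,P\succ0$, and put $t(v):=v^*Qv/v^*Pv$. By (1) and (4), $S_k$ is the supremum of
$$\Phi(v_1,\dots,v_k):=\sum_{v_i\ne0}(v_i^*Pv_i)\,\varphi(t(v_i))\tag{9}$$
over the compact set $\sum v_iv_i^*=I$. The function $\Phi$ is continuous, so it has a maximizer. Taking for $x_i$ a subgradient of $\varphi$ at $t(v_i)$ gives an optimal $f$. ∎

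### 2.2. Optimality of the order: proof of Theorem 2.2

*Choice of the matrices.* We first find real symmetric $Y,Q,P$, with $Q,P\succ0$, such that $M(x,w):=Y-xQ+wP$ satisfies:

(i) $\det M$ is irreducible of degree $d$;

(ii) the matrices $\operatorname{adj}M(x,w)$ span the space of symmetric matrices.

The second property is a classical feature of determinantal representations of plane curves (cf. Dixon [4]); we check what we need directly. Each of (i) and (ii) is a Zariski open condition on $(Y,Q,P)$. It is enough to show that each can hold separately, since their intersection is then dense among real triples.

For (i), take $Y=\operatorname{diag}(1,\dots,d)$, $P=I$, and all entries of $Q$ equal to $1$. Then $\det M=p(w)-xp'(w)$ with $p(w)=\prod_j(w+j)$. This is irreducible because $p$ and $p'$ are coprime.

For (ii), take affine functions $l_0,\dots,l_d$ of $(x,w)$ defining lines in general position. Let $M$ represent the form $\sum_jl_j\xi_j^2$ on the hyperplane $\sum_j\xi_j=0$ of $\mathbb R^{d+1}$. At the point $l_i=l_j=0$, its kernel is spanned by the difference $b_{ij}$ of the $i$th and $j$th coordinate vectors. The $N$ matrices $b_{ij}b_{ij}^T$, $i<j$, are linearly independent, which gives (ii).

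Let $\lambda(x)$ be the largest root of $\det M(x,\cdot)$, that is,
$$\lambda(x)=\max_{v\ne0}\frac{x\,v^*Qv-v^*Yv}{v^*Pv}.$$
The function $\lambda$ is convex and $M(x,\lambda(x))\succeq0$. By (i), $\lambda(x)$ is a simple root except at finitely many $x$, and $\lambda$ is affine on no interval. Hence there is an open interval $\Delta$ on which $\lambda$ is a simple root, is analytic, and has $\lambda''>0$. For $x\in\Delta$, let the real vector $v(x)$ span $\ker M(x,\lambda(x))$. Then $t(v(x))=\lambda'(x)$.

Suppose that a symmetric $B$ satisfies $v(x)^TBv(x)=0$ on $\Delta$. The polynomial $\operatorname{tr}(B\operatorname{adj}M)$ has degree less than $d$ and infinitely many zeros in common with $\det M$. By (i) and Bézout's theorem it vanishes identically, so $B=0$ by (ii).

We can therefore choose $x_1<\dots<x_N$ in $\Delta$ such that, with $v_i:=v(x_i)$, the matrices $v_iv_i^T$ form a basis of the symmetric matrices. Their sum is positive definite. After a real congruence of $(Y,Q,P)$, we may assume $\sum_iv_iv_i^T=I$. Put $t_i:=\lambda'(x_i)$.

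*Choice of the function.* Let $b(t):=\sup_x\{xt-\lambda(x)\}$. This convex function is smooth on $\lambda'(\Delta)$, with $b''>0$ there. For every nonzero $v\in\mathbb C^d$,
$$v^*Yv\ge(v^*Pv)\,b(t(v)).\tag{10}$$
When $t(v)=t_i$, equality means $v^*M(x_i,\lambda(x_i))v=0$, that is, $v\in\mathbb Cv_i$.

Take $[t',t'']\subset\lambda'(\Delta)$ with all $t_i$ in its interior. On it, set
$$\varphi(t):=b(t)-\varepsilon\prod_i(t-t_i)^2,$$
with $\varepsilon>0$ small enough that $\varphi''>0$. At $t''$ we have $\varphi<b$ and $\varphi'<b'$. The tangent to $\varphi$ at $t''$ thus stays below $b$ on $[t'',\infty)$ by a fixed positive amount. The same holds to the left of $t'$.

Extend $\varphi''$ to a positive smooth function on $(0,\infty)$ with sufficiently small integral outside $[t',t'']$. Then $\varphi\le b$ on the compact range of $t(v)$, with equality only at the points $t_i$.

By (10), every family $(u_j)$ with $\sum u_ju_j^*=I$ has $\Phi\le\operatorname{tr}Y$. Equality holds exactly when each $u_j$ is a multiple of some $v_i$. In that case $I=\sum_ic_iv_iv_i^T$, and linear independence forces every $c_i=1$. So the value $\operatorname{tr}Y$ is reached with $N$ vectors, and not with fewer. By compactness,
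$$\max\Phi(u_1,\dots,u_{N-1})<\Phi(v_1,\dots,v_N).\tag{11}$$

Normalize the traces of $Q$ and $P$, and rescale $\varphi$ accordingly. Then subtract from $\varphi$ its tangent at $1$, which changes both sides of (11) by the same amount. We obtain $S_{N-1}<D_\varphi$.

*One function for all orders.* Let $(Q_d,P_d,\varphi_d)$ be the example of order $d$. Replace $Q_d$ by $d\,P_d+\varepsilon_dQ_d$ and $\varphi_d(t)$ by $\varphi_d((t-d)/\varepsilon_d)$. Inequality (11) is preserved, and for small $\varepsilon_d>0$ the range $T_d$ of $t(v)$ lies in $(d,d+\tfrac12)$.

Choose a smooth $\varphi$ with $\varphi(1)=\varphi'(1)=0$, $\varphi''>0$, and $\varphi''=\varphi_d''$ on each $T_d$. It satisfies (11) for every $d$. Place a small common multiple of $(Q_d,P_d)$ at one point of $\mathcal X$, and complete the masses by multiples of $I$ at the other. Both $S_{N-1}$ and $D_\varphi$ are sums of two finite terms, and the strict inequality persists. ∎

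### 2.3. The representation of order d: proof of Theorem 2.3

We use two results of Marcus, Spielman and Srivastava ([13], Corollary 1.5 and Theorem 6.1).

(K.1) Suppose $\sum_iu_iu_i^*=I$ and $\|u_i\|^2\le\delta$ for all $i$. For each integer $r\ge1$, the indices can be split into $r$ classes, on each of which $\|\sum u_iu_i^*\|\le(r^{-1/2}+\delta^{1/2})^2$.

(K.2) For each $\varepsilon>0$ there is an integer $r(\varepsilon)$ with the following property. The indices of any Hermitian matrix $T$ with zero diagonal can be split into $r(\varepsilon)$ classes whose principal submatrices have norm at most $\varepsilon\|T\|$.

Applying (K.1) to measurements, and using spare dimensions in place of an auxiliary system, are ideas of [11]. Here the spare dimensions must also be ordered by the size of $x$, so that using them costs little.

Fix
$$m:=73,\qquad\rho:=\frac1{640\,m},\qquad r_0:=r(1/21).$$
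By Proposition 2.1, it suffices to treat matrices and to bound the value $\mathcal V=\sum_x\operatorname{tr}E_xG(x)$ of an arbitrary measurement. We may assume $\mathcal V>0$. Put $S:=S_d(Q,P)$. Since $G(0)=0$, formula (4) gives
$$S\ge\sum_iu_i^*G(y_i)u_i\tag{12}$$
for every orthonormal family $(u_i)$, complete or not, and all $y_i\in J$.

*Step 1: geometric levels.* Keep only the positive terms of $\mathcal V$. Among them keep those with $x$ of one sign, chosen so that their sum is at least $\mathcal V/2$. Let $x_1$ be the retained point closest to $0$. Put $x_\ell:=\rho^{1-\ell}x_1$ for $1\le\ell\le K$, where $K$ is maximal such that $|x_K|$ does not exceed the largest retained $|x|$.

The map $G$ is concave and $G(0)=0$, so $G(\theta x)\succeq\theta G(x)$ for $0\le\theta\le1$. Round each retained $x$ towards zero to the nearest $x_\ell$, and assign the value $0$ to the other outcomes. For $\Lambda:=\{0,x_1,\dots,x_K\}$ and $G_\ell:=G(x_\ell)$, we obtain
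$$D_\Lambda\ge\rho\mathcal V/2,\qquad G_\ell\succeq\rho\,G_{\ell+1}.\tag{13}$$

Take $Y$ from Proposition 2.2. Then $Y\succeq0$, $M_\ell:=Y-G_\ell\succeq0$ and $\operatorname{tr}Y=D_\Lambda$. Split an optimal measurement into nonzero rank-one terms $uu^*$. A vector $u$ coming from $x=0$ lies in $\ker Y$. A vector coming from $x_\ell$ lies in $\ker M_\ell$, and we say that it has *level* $\ell$.

*Step 2: a well-conditioned subfamily.* Let $\delta\le1$ be the least of the numbers $\|u\|^2$. Dividing each term into equal parts, we may assume $\delta/2\le\|u\|^2\le\delta$ for all $u$. Apply (K.1) with $r=\lceil1/\delta\rceil\le2/\delta$, and keep the class with the largest $\sum u^*Yu$. After normalization to unit length, its vectors satisfy
$$\Big\|\sum uu^*\Big\|\le8,\qquad\sum u^*Yu\ge\tfrac12\operatorname{tr}Y.$$

Their Gram matrix minus $I$ has zero diagonal and norm at most $7$. Apply (K.2), keep again the best class, and discard the vectors coming from $x=0$. The remaining vectors have Gram spectrum in $[2/3,4/3]$, and $\sum u^*Yu\ge\operatorname{tr}Y/(2r_0)$.

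Let $L_\ell\subset\ker M_\ell$ be the span of the remaining vectors of level $\ell$. These spaces are independent. Choose an orthonormal basis of each. Let $V$ be the matrix whose columns $v_1,\dots,v_n$ are all these basis vectors, and let $\ell(i)$ be the level of $v_i$.

The change of basis is block diagonal, with squared singular values in $[3/4,3/2]$. Hence, with $a_i:=v_i^*Yv_i$,
$$\tfrac12I\preceq V^*V\preceq2I,\qquad A:=\sum_ia_i=\|Y^{1/2}V\|_2^2\ge\frac{3\operatorname{tr}Y}{8r_0}.\tag{14}$$
In particular, any matrix $W$ with columns in the range of $V$ can be written $W=VC$ with $\|C\|\le\sqrt2\,\|W\|$. For every $C$ we have $\|Y^{1/2}VC\|_2\le\sqrt A\,\|C\|$.

It remains to bound $A$ by a multiple of $S$.

*Step 3: the cost of higher levels.* Put $F_\ell:=L_{\ell+1}+\dots+L_K$, with $F_K:=\{0\}$. We claim that if the columns of $W$ satisfy $w_i\in F_{\ell(i)}$, then
$$\sum_iw_i^*G_{\ell(i)}w_i\ge-10\rho\,\|W\|^2A.\tag{15}$$

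For $w\in F_\ell$ and $h\ge1$, let $w^{(h)}$ be the sum of its components in the spaces $L_j$ with $j>\ell+h$. Suppose $\ell<K$. Since $M_{\ell+1}$ annihilates $w-w^{(1)}$, (13) and $Y\succeq0$ give
$$w^*G_\ell w\ge\rho\,w^*G_{\ell+1}w\ge-\rho\,w^*M_{\ell+1}w=\rho\,\big(w^{(1)*}G_{\ell+1}w^{(1)}-w^{(1)*}Yw^{(1)}\big).$$
As $w^{(1)}\in F_{\ell+1}$, we can iterate and obtain
$$w^*G_\ell w\ge-\sum_{h\ge1}\rho^h\,w^{(h)*}Yw^{(h)}.$$

Write $W=VC$. The matrix with columns $w_i^{(h)}$ is $VC^{(h)}$, where $C^{(h)}$ is obtained from $C$ by deleting $h$ block diagonals. Each block diagonal has norm at most $\|C\|$, so $\|C^{(h)}\|\le(h+1)\|C\|$. The left side of (15) is therefore at least
$$-2\|W\|^2A\sum_{h\ge1}(h+1)^2\rho^h.$$
The series is at most $5\rho$, which proves (15).

*Step 4: choice of the bases.* In $L_\ell$, take a basis of eigenvectors for the compression to $L_\ell$ of the orthogonal projection onto $F_\ell$. Write
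$$v_i=\tau_ie_i+z_i,\qquad z_i\in F_{\ell(i)},\quad e_i\perp F_{\ell(i)},\quad\|e_i\|=1,\quad0<\tau_i\le1.$$
Within one level the $z_i$ are mutually orthogonal, and so are the $e_i$. Hence $(e_i)$ is orthonormal, and at most $\dim F_\ell$ indices of level $\ell$ have $z_i\ne0$.

Number the indices by decreasing level, placing first within each level those with $z_i\ne0$. Then $F_\ell$ is spanned by the first $\dim F_\ell$ vectors $e_j$. Moreover $i\le2\dim F_{\ell(i)}$ whenever $z_i\ne0$. Thus
$$z_i\ne0\ \text{ and }\ j\le i/2\quad\Longrightarrow\quad e_j\in F_{\ell(i)}.\tag{16}$$
The matrix $Z$ with columns $z_i$ has norm at most $\sqrt2+1<3$.

Note that $G_{\ell(i)}v_i=Yv_i$. The vectors $v_i$ with $z_i=0$ are orthonormal, so by (12) their numbers $a_i$ have sum at most $S$. Also, each single $a_i$ is at most $S$. With $\mathcal I:=\{i>2m:z_i\ne0\}$, it follows that
$$\sum_{i\in\mathcal I}a_i\ge A-(2m+1)S.\tag{17}$$

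*Step 5: orthonormal families.* For an integer $r$, let $\Pi_r$ project onto the span of the $e_j$ with $j\equiv r\pmod m$. Fix $s\in\{1,\dots,2m\}$, and $r\in\{1,\dots,m\}$ with $r\not\equiv s\pmod m$.

Let $i_1<i_2<\cdots$ be the elements of
$$\mathcal I_s:=\{i\in\mathcal I:i\equiv s\ (\mathrm{mod}\ 2m)\},$$
and put $j_p:=r+(p-1)m$. Since $j_p\le pm<i_p/2$, (16) shows that $e_{j_1},\dots,e_{j_p}\in F_{\ell(i_p)}$.

Let $T$ be the matrix with columns $2^{-1/2}(I-\Pi_r)v_{i_p}$. By (14), $\|T\|\le1$, so $I-T^*T=R^*R$ for some upper triangular $R$. For either choice of a common sign, the vectors
$$u_{i_p}:=2^{-1/2}(I-\Pi_r)v_{i_p}\pm\sum_{p'\le p}R_{p'p}\,e_{j_{p'}}$$
are orthonormal. Indeed, the two terms lie in orthogonal subspaces, and their Gram matrices add up to $I$.

For $i\in\mathcal I_s$ we have $\Pi_re_i=0$, and so $\Pi_rv_i=\Pi_rz_i$. Also $\Pi_r$ preserves each $F_\ell$. Therefore $w_i:=u_i-2^{-1/2}v_i$ belongs to $F_{\ell(i)}$. The matrix with these columns, completed by zero columns, has norm at most $2$. Finally,
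$$u_i^*G_{\ell(i)}u_i=\tfrac12a_i+\sqrt2\,\operatorname{Re}\,v_i^*Yw_i+w_i^*G_{\ell(i)}w_i.$$
Sum over $i\in\mathcal I_s$, apply (12) and (15), and average over the two signs. This gives
$$S\ge\frac12\sum_{i\in\mathcal I_s}a_i-\operatorname{Re}\sum_{i\in\mathcal I_s}v_i^*Y\Pi_rz_i-40\rho A.$$
The inequality also holds when $\mathcal I_s$ is empty. Averaging over the $m-1$ values of $r$ and summing over $s$, we obtain
$$2mS\ge\frac12\sum_{i\in\mathcal I}a_i-\frac1{m-1}\operatorname{Re}\sum_{i\in\mathcal I}v_i^*Y(I-\Pi_i)z_i-80m\rho A.\tag{18}$$

In the basis $(e_j)$, the matrix with columns $\Pi_iz_i$ is the block diagonal part of $Z$ with respect to the residue classes modulo $m$. Its norm is at most $\|Z\|$. The matrix with columns $(I-\Pi_i)z_i$, $i\in\mathcal I$, therefore has norm at most $6$. By the Cauchy–Schwarz inequality and the bounds following (14), the second sum in (18) has modulus at most $6\sqrt2\,A\le9A$.

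Our choice of constants gives $9/(m-1)=80m\rho=1/8$. Combining (17) and (18),
$$2mS\ge\tfrac12\big(A-(2m+1)S\big)-\tfrac14A,$$
that is, $A\le(12m+2)S$. Together with (13) and (14), this yields
$$S\ge\frac{3\rho}{16\,r_0\,(12m+2)}\,\mathcal V.$$
Taking the supremum over measurements proves the first inequality in (7). The second follows from Proposition 2.1. ∎
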